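\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\def\R{{\mathbb R}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\acc}{\operatorname{acc}}

\begin{document}

\title[Stability of accuracy, cell by cell]{Stability of accuracy for DNNs via a cell-by-cell doubling argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
While a deep neural network (DNN) is being trained, its cross-entropy loss and its accuracy can fall together. Accuracy is called stable if, once high, it cannot become low unless the loss increases.

A theorem of Shmalo derives an explicit stability bound from a uniform doubling condition on the training set, by carrying that condition through the layers of the network. We do two things. First, we show that the theorem is false as printed, and we justify each of our corrections by a counterexample. Second, we prove the corrected theorem in about a page, with a smaller constant. The proof works on one linear cell of the input space at a time, where each widening of a slab improves a bound on the average loss inside it. Nothing is propagated through the layers, so the same proof covers Leaky ReLU and other piecewise linear activation functions.
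\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A DNN classifier is trained by lowering a loss function, but it is judged by its accuracy. This paper concerns conditions on the training data under which lowering the loss cannot destroy a high accuracy. We use the setting of Berlyand, Jabin and Safsten \cite{BJS} and of Shmalo \cite{S}.

The training set is a finite set $T\subset\R^n$ with a probability measure $\mu$, and we write $\mu(A)=\mu(A\cap T)$ for $A\subset\R^n$. Each $s\in T$ has a class $i(s)\in\{1,\dots,K\}$, where $K\ge2$. The DNN is a map $X:\R^n\to\R^K$ obtained by composing the layers
\[
x\mapsto\lambda(W_kx+b_k),\qquad k=1,\dots,D .
\]
Until Section \ref{sec:other}, $\lambda$ is the coordinatewise absolute value. The weights and biases form a vector $\alpha=\alpha(t)$, where $t$ is the training time.

The \emph{classification confidence} of $s\in T$ is
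\[
\delta X(s)=X_{i(s)}(s)-\max_{j\ne i(s)}X_j(s).
\]
The accuracy and the softmax cross-entropy loss are
\[
\acc=\mu\{s:\delta X(s)>0\},\qquad
\loss=\sum_{s\in T}\mu(s)\log\Big(1+\sum_{j\ne i(s)}e^{X_j(s)-X_{i(s)}(s)}\Big).
\]
The inner sum has $K-1$ terms, the largest being $e^{-\delta X(s)}$. Hence, as observed in \cite{BJS},
\begin{equation}\label{eq:basic}
(1-\acc)\log2\le\loss\le\sum_{s\in T}\mu(s)\,\psi(\delta X(s)),
\end{equation}
where $\psi(r)=\log(1+(K-1)e^{-r})$ is positive and decreasing.

As in \cite{BJS,S}, we assume that $\loss(t)\le\loss(t_0)$ for $t\ge t_0$. By \eqref{eq:basic}, stability then reduces to showing that $\loss(t_0)$ is small. The main theorem of \cite{S}, Theorem 3.6 in the arXiv version whose numbering we follow, asserts such a bound when $T$ satisfies a uniform doubling condition. Our aim is a simpler proof.

The printed statement cannot be proved, because it fails on an open set of networks, already for a training set of two points (Example \ref{ex:slope}). What we prove is therefore a corrected statement, Theorem \ref{thm:main}. Two corrections are substantive. The stretching constants of the network must bound its actual slopes, and for $K\ge3$ the truncations of the slabs must include the boundaries between classes. We also correct two misprints in the constant. The corrected theorem allows every depth, width, input dimension and number of classes, and its proof uses no result from the literature.

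\section{Motivation}

Suppose that $\delta X\ge-\xi$ on $T$, and that $\delta X>\eta$ outside a set of mass less than $\delta_0$. With no further assumption, \eqref{eq:basic} gives
\begin{equation}\label{eq:trivial}
\loss\le\psi(\eta)+\delta_0\,\psi(-\xi).
\end{equation}
This charges every exceptional point the worst possible loss. A doubling condition should let us charge much less on average.

Suppose the average of $\psi(\delta X)$ over $\{\delta X\le r\}$ is at most $a$, where $a\ge\psi(r)$. Suppose also that raising the threshold $r$ multiplies the mass of this set by at least $1+\sigma$. Each new point costs at most $\psi(r)$, so the new average is at most
\[
\frac{a+\sigma\psi(r)}{1+\sigma}.
\]
Our proof iterates this step. The growth of mass comes directly from the hypothesis on $T$, because within one linear cell of the network the set $\{\delta X\le r\}$ consists of the training points in a slab.

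\section{Main result}

We begin with the condition on the data, following \cite[Definitions 3.1--3.3]{S}.

\begin{defn}[Truncated slab]
A \emph{truncation set} is a finite collection of hyperplanes, or pieces of hyperplanes, that divides $\R^n$ into closed convex polyhedra, called its \emph{cells}. A \emph{truncated slab} of width $w$ in a cell $P$ is a set
\[
S_w=\{x\in P:\ |u\cdot x-c|\le w/2\},\qquad |u|=1,\quad c\in\R .
\]
Its \emph{enlargement} $S_{\kappa w}$ has the same $P$, $u$ and $c$.
\end{defn}

\begin{defn}[Uniform doubling condition]
Let $L$ be a family of truncation sets, let $\kappa>1$, and let $\delta,\sigma,\beta,\ell>0$. We say that $T$ satisfies the \emph{uniform doubling condition} if
\begin{equation}\label{eq:udc}
\mu(S_{\kappa w})\ge\min\{\delta,\ (1+\sigma)\mu(S_w)\}
\end{equation}
whenever $S_w$ is a truncated slab in a cell of a member of $L$ and $w=\ell\kappa^j<\beta$ for an integer $j\ge0$. We write $q=1+\sigma$.
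\end{defn}

\begin{defn}[Cells and slopes of a DNN]\label{def:cells}
The truncation set $B$ of a DNN consists of the zero sets of its pre-activations, that is, of the inputs to $\lambda$. Its cells are the closures of the nonempty sets on which every pre-activation has a prescribed strict sign. Prescribing also a strict order of $X_1,\dots,X_K$ gives the cells of the \emph{refined} truncation set $B^+$.

The \emph{gap} $g(x)\ge0$ is the largest coordinate of $X(x)$ minus the second largest. On a cell $P$ of $B^+$ it is affine, and the \emph{slope} $d_P$ is the norm of its gradient. If $K=2$ and $P$ is a cell of $B$, we put $d_P=|\nabla(X_1-X_2)|$ on $P$.
\end{defn}

None of these notions involves the labels. At time $t_0$, the good and bad sets are
\[
G_\eta=\{s\in T:\delta X(s)>\eta\},\qquad B_{-\xi'}=\{s\in T:\delta X(s)<-\xi'\}.
\]
Given constants $0<d_{\min}\le d_{\max}$, the hypotheses used in \cite{S} are
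\begin{equation}\label{eq:H}
0\le\xi'<\eta\le\frac{d_{\min}\beta}{2},\quad \delta_0<\delta,\quad
\mu(G_\eta)>1-\delta_0,\quad B_{-\xi'}=\emptyset,
\end{equation}
and the desired conclusion is
\begin{equation}\label{eq:C}
\loss(t)\le C_2\log2\quad\text{and}\quad\acc(t)\ge1-C_2\qquad\text{for all }t\ge t_0 .
\end{equation}
To define $C_2$, put $N=\log(\eta/\xi)/\log\kappa$ and $p=\max\{0,\lfloor N\rfloor\}$ for $\xi>0$, and let
\begin{gather}
\Phi(\xi)=\psi(\eta/\kappa)+q^{1-N}\Big(\psi(-\xi)+\sum_{i=0}^{p-1}q^{i+1}\psi(\xi\kappa^i)\Big),\label{eq:Phi}\\
C_2=\frac1{\log2}\ \max_{\xi\in[d_{\min}\ell,\,d_{\max}\ell]}\big(\psi(\eta)+\delta_0\Phi(\xi)\big).\label{eq:C2}
\end{gather}
This is the constant of \cite{S}, with the sum as written in Section 3.1, item (4), and with $p$ as in Lemma 6.6 of that paper. The display accompanying Theorem 3.6 there has $\psi(\xi\kappa^{i+1})$ in the sum, and $\kappa$ in place of $\log\kappa$ in $p$. We call that smaller quantity the \emph{displayed constant}.

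Our proof replaces $\Phi$ by
\begin{equation}\label{eq:Psi}
\Psi(\xi)=q^{-p}\Big(\psi(-\xi)+\sigma\sum_{i=0}^{p-1}q^i\psi(\xi\kappa^i)\Big).
\end{equation}
Since $p>N-1$ and $\sigma<q$, we have $\Psi<\Phi$.

\begin{thm}\label{thm:main}
Let $T$ satisfy the uniform doubling condition for a family $L$. The following holds for almost every $\alpha(t_0)$. Suppose that at time $t_0$ we have $B^+\in L$, that $0<d_{\min}\le d_P\le d_{\max}$ for every cell $P$ of $B^+$ meeting $T$, and that \eqref{eq:H} holds.
\begin{enumerate}
\item[(a)] For each such cell choose any $\xi_P\ge\xi'$ satisfying
\begin{equation}\label{eq:scale}
\xi_P\le d_P\ell\kappa^{j}\le2\xi_P\quad\text{for some integer }j=j_P\ge0 .
\end{equation}
Then for all $t\ge t_0$,
\[
(1-\acc(t))\log2\le\loss(t)\le\psi(\eta)+\delta_0\max_P\Psi(\xi_P).
\]
\item[(b)] If $\xi'\le d_{\min}\ell$, then \eqref{eq:C} holds. If $\kappa\le2$, it holds for every $\xi'\le d_{\max}\ell$. If $\kappa>2$, it holds for every $\xi'\le d_{\max}\ell$ once $d_{\max}$ is replaced by $\kappa d_{\max}/2$ in \eqref{eq:C2}.
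\item[(c)] If $K=2$, part \textup{(a)} also holds with $B$ in place of $B^+$ in the hypotheses, provided each $\xi_P$ is chosen with $2\xi_P=d_P\ell\kappa^{j}$.
\end{enumerate}
\end{thm}

\subsection{Comparison with the printed statement}\label{sec:compare}

Theorem 3.6 of \cite{S} asserts that, for almost every DNN with $B\in L$, there is a value $\xi'\in[d_{\min}\ell,d_{\max}\ell]$ for which \eqref{eq:H} implies \eqref{eq:C}. Part (b) gives this with $\xi'=d_{\min}\ell$, after the following changes.
\begin{enumerate}
\item In \cite{S}, $d_{\min}$ and $d_{\max}$ are the extreme squared nonzero singular values of $W_D\cdots W_1$. They are used there as bounds on how much the network stretches a slab. We define them to be such bounds. Example \ref{ex:slope} shows that the original definition does not work.
\item We ask for doubling in the cells of $B^+$. Example \ref{ex:three} shows that $B$ does not suffice for $K=3$. Part (c) keeps $B$ when $K=2$.
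\item We use \eqref{eq:C2} instead of the displayed constant. Example \ref{ex:index} shows that neither misprint can be kept.
\end{enumerate}

\subsection{Interpretation of the constants}

The number $\Psi(\xi)$ is a weighted average of $\psi(-\xi),\psi(\xi),\dots,\psi(\xi\kappa^{p-1})$. The worst loss $\psi(-\xi)$, which has weight $1$ in \eqref{eq:trivial}, now has weight $q^{-p}$. For instance, if $K=2$, $\kappa=2$, $\sigma=0.9$, $\eta=18$, $\delta_0=0.2$ and all $\xi_P=0.8$, then part (a) gives $\acc(t)>0.956$.

The slopes can be bounded from the weights alone. On a cell of $B^+$ we have $\nabla g=J^{\top}(e_i-e_j)$ for some $i\ne j$. Here $J=E_DW_D\cdots E_1W_1$, and the $E_k$ are diagonal with entries $\pm1$. So $d_{\max}=\sqrt2\prod_k\|W_k\|$ is always admissible. If every $W_k$ has full row rank, with least singular value $s_k$, then $d_{\min}=\sqrt2\prod_ks_k$ is admissible too.

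\section{Earlier results in this direction}

The stability problem, the good and bad sets, and the use of doubling on truncated slabs come from \cite{BJS}. There, a doubling condition on $T$ is shown to imply one on the values of $\delta X$, which in turn bounds the loss.

The uniform condition and the constant $C_2$ come from \cite{S}. The argument in that paper introduces a second, slab-dependent doubling condition (Definition 6.1). It pushes this condition through absolute values and linear maps (Lemmas 6.2--6.4), inducts on the layers, and passes to $\delta X$. It then estimates the mass and the loss of each interval in a geometric decomposition of the line (Lemma 6.6 and Proposition 4.4). We know of no later proof or correction.

The closest precursor of our argument is \cite[Section 4.3]{S}, where the preimage of an interval is described informally as a union of truncated slabs. We also keep the geometric scales of \cite[Lemma 6.6]{S}. The convexity of the cells is standard; see \cite{HR}. So is the conversion of a difference of outputs into a distance by dividing by the norm of its gradient; see \cite{CAH,JKMB}.

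What we change is the order of the steps. We bound the loss inside each cell first and add over cells last. Each cell can then keep its own scale $\xi_P$, and no doubling condition is needed in a hidden layer or for the distribution of $\delta X$ as a whole.

\section{Motivation for the corrections: three counterexamples}

The proof of Theorem \ref{thm:main} does not depend on this section. In each example, $L$ consists of truncation sets that miss the convex hull of $T$, so \eqref{eq:udc} only has to be checked for untruncated slabs. We use two observations.
\begin{enumerate}
\item[(i)] Call a point \emph{heavy} if its mass is at least $\delta$, and \emph{light} otherwise. Inequality \eqref{eq:udc} holds if $S_w$ misses $T$ or if $S_{\kappa w}$ contains a heavy point. Also, $S_{\kappa w}$ contains every point within distance $(\kappa-1)w/2$ of $S_w$.
\item[(ii)] Fix $K,\kappa,\sigma$. As $\eta\to\infty$, we have $\Phi(\xi)\to0$ uniformly on compact subsets of $(0,\infty)$, because $\sum_{i\ge0}q^i\psi(\xi\kappa^i)$ converges.
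\end{enumerate}

Each failure occurs at $t=t_0$ and persists under small perturbations of $\alpha$, so discarding a null set does not help. In \cite{S} the members of $L$ have a common size. This does not help either, since one of the finitely many possible sizes occurs with positive measure.

\begin{ex}[The product of the weights does not control the slopes]\label{ex:slope}
Let $n=1$, $K=2$, $\kappa=2$, $\sigma=1$, $\ell=\delta=1/2$ and $\delta_0=1/4$. Fix $0<m<1/4$ and $0<\theta<1/2$. Let $T$ consist of the point $0$, with mass $m$ and class $2$, and the point $1/4$, with mass $1-m$ and class $1$. By (i), the doubling condition holds for every $\beta$. For large $M$, take
\[
W_1=\begin{pmatrix}1\\1\end{pmatrix},\quad
b_1=\begin{pmatrix}1\\-1\end{pmatrix},\quad
W_2=\begin{pmatrix}M+1&-M\\0&0\end{pmatrix},\quad
b_2=\begin{pmatrix}0\\1-\theta\end{pmatrix}.
\]
On $[0,1/4]$ no pre-activation vanishes, and
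\[
X_1-X_2=\theta+(2M+1)x>0 .
\]
So both $B$ and $B^+$ miss this interval. Moreover $\delta X(0)=-\theta$ and $\delta X(1/4)>M/2$.

Since $W_2W_1=(1,0)^\top$, the definition in \cite{S} gives $d_{\min}=d_{\max}=1$, with or without the squares. This forces $\xi'=1/2$, and \eqref{eq:H} holds with $\eta=M/2$ and $\beta=4\eta$. By (ii), $C_2\to0$ as $M\to\infty$. However,
\[
\acc(t_0)=1-m,\qquad \loss(t_0)\ge m\,\psi(-\theta).
\]
Both conclusions in \eqref{eq:C} therefore fail for large $M$, for $C_2$ and for the displayed constant. Letting also $m\to\delta_0$ and $\theta\to\xi'$ shows that, under the printed hypotheses, the trivial bound \eqref{eq:trivial} is attained in the limit.
\end{ex}

\begin{ex}[With three classes, $B$ is not enough]\label{ex:three}
Let $n=2$, $K=3$, $\kappa=2$, $\sigma=1$ and $\ell=1/2$. Let $u_1,u_2,u_3$ have length $1/\sqrt3$ and mutual angles $120^\circ$, so that $|u_i-u_j|=1$ for $i\ne j$. For large $R$, take the one-layer network
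\[
X_1(x)=|u_1\cdot x+R+\tfrac1{10}|,\qquad X_j(x)=|u_j\cdot x+R|\quad(j=2,3).
\]
Then $B$ misses the disc $|x|\le R$, and all slopes in this disc equal $1$.

Let $\Gamma_j$ be the arc of the circle $|x|=R$ within angle $30^\circ$ of $u_j$. These arcs and their antipodes cover the circle, so every line through $0$ meets some $\Gamma_j$. Choose $m=O(R)$ points on the arcs so that every point of the arcs is within $1/4$ of a chosen point. Put $\varepsilon=1/(3m+1)$. Let $T$ consist of the chosen points, with mass $3\varepsilon$ each and class $j$ on $\Gamma_j$, and of the origin, with mass $\varepsilon$ and class $2$. Set $\delta_0=2\varepsilon$ and $\delta=3\varepsilon$.

Only the origin is light. A slab of width at least $\ell$ that contains $0$ contains a line through $0$, so its enlargement contains a heavy point. Thus the doubling condition holds for every $\beta$.

For $x\in\Gamma_j$ and $i\neq j$, the angle between $x$ and $u_j-u_i$ is at most $60^\circ$. So $\delta X\ge R/2-1/10$ at the heavy points, while $\delta X(0)=-1/10$. Hence \eqref{eq:H} holds with $\eta=R/3$, $\beta=2R$ and $\xi'=d_{\min}\ell$. This is true both for the actual slopes, $d_{\min}=d_{\max}=1$, and for the values $d_{\min}=d_{\max}=1/2$ given by \cite{S}. Since $\psi(\eta)\le2e^{-R/3}$ and $1/\varepsilon=O(R)$, observation (ii) gives $C_2=o(\varepsilon)$ as $R\to\infty$. But $\acc(t_0)=1-\varepsilon$.
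\end{ex}

\begin{ex}[The displayed constant, and the range of $\xi'$]\label{ex:index}
Let $n=1$, $K=2$, $\sigma=1$, $\ell=0.1$, $\delta_0=0.21$ and $\delta=0.5$, and let $\kappa\ge4$ be large. Put masses $0.1$, $0.1$, $0.8$ at the points $\ell/2$, $2\ell$, $\kappa^2\ell/3$, all of class $1$. If a slab of width $\ell$ contains a light point, it contains only one, and its enlargement contains both. If a slab of width at least $\kappa\ell$ contains a light point, its enlargement contains the heavy point. So the doubling condition holds for every $\beta$.

Take $X(x)=(|x+1|,1)$, $\beta=\kappa^2\ell$ and $\eta=\kappa^2\ell/4$. Then $g(x)=x$ for $x>0$, and the hypotheses of Theorem \ref{thm:main} hold with $d_{\min}=d_{\max}=1$ and $\xi'=\ell$. Here $N=2-\log4/\log\kappa$ and $p=1$. With either misprint, the sum in \eqref{eq:Phi} tends to $0$ as $\kappa\to\infty$. The claimed bound on the loss then tends to $0.105\,\psi(-0.1)<0.08$. The true loss is at least $0.2\,\psi(0.2)>0.11$.

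The same points show why large $\kappa$ is treated separately in part (b). Multiply $X$ and $\eta$ by a large number $M$, and move the light points to class $2$. The hypotheses hold with $d_{\min}=0.9M$, $d_{\max}=2.1M$ and $\xi'=d_{\max}\ell$. As $\kappa\to\infty$, we have $\Phi(\xi)\to\frac12\psi(-\xi)+\psi(\xi)$ uniformly on $[d_{\min}\ell,d_{\max}\ell]$. So $C_2\log2<0.23M\ell$ if first $M$ and then $\kappa$ is chosen large. The true loss is at least $0.1(M\ell/2+2M\ell)=0.25M\ell$.
\end{ex}

\section{Proof of the main result: one cell at a time}

We first identify the null set of parameters to be discarded.

\begin{lem}\label{lem:generic}
For almost every $\alpha$, the cells of $B$ and of $B^+$ are convex polyhedra on which $X$ is affine, all slopes are positive, and each point of $T$ lies in exactly one cell of $B$ and one cell of $B^+$.
\end{lem}

\begin{proof}
At each neuron replace $|z|$ by $z$ or by $-z$. There are finitely many ways to do this. Each pre-activation, and each difference $X_i-X_j$ with $i\ne j$, becomes an affine function $f$ of $x$ whose coefficients are polynomials in $\alpha$. Every cell is cut out by sign conditions on such functions, so it is a convex polyhedron on which $X$ is affine.

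For $s\in T$, the polynomial $f(s)$ is nonzero, because one bias enters it with coefficient $\pm1$. The polynomial $|\nabla f|^2$ is also nonzero: set the weights along one path from an input to the neuron (or to output $i$) equal to $1$, and all others to $0$. The zero sets of these polynomials are null. Outside them the slopes are positive, and the signs and the order of the outputs are strict, hence constant, near each $s\in T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work at time $t_0$, with $\alpha$ as in Lemma \ref{lem:generic}. Fix a cell $P$ meeting $T$. Write $\xi=\xi_P$ and $r_i=\xi\kappa^i$, and let
\[
A(r)=\{s\in T\cap P:\ \delta X(s)\le r\}.
\]
If $\delta X(s)\ge0$, then $g(s)=\delta X(s)$. Otherwise $X_{i(s)}(s)$ is at most the second largest output, so $g(s)\le-\delta X(s)\le\xi'$. Therefore
\begin{equation}\label{eq:gap}
A(r)=\{s\in T\cap P:\ g(s)\le r\}\qquad\text{for }r\ge\xi'.
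\end{equation}

\emph{Step 1: the mass grows.} Let $0\le i<p$, so that $r_{i+1}\le\eta$, and put $w=\ell\kappa^{j_P+i}$. By \eqref{eq:scale} we have $r_i\le d_Pw\le2r_i$. In particular $w<2\eta/d_{\min}\le\beta$. Since $g$ is affine and nonnegative on $P$, the set
\[
S_w=\{x\in P:\ r_i-d_Pw\le g(x)\le r_i\}
\]
is a truncated slab of width $w$, and $S_w\cap T=A(r_i)$ by \eqref{eq:gap}. On its enlargement,
\[
g\le r_i+(\kappa-1)d_Pw/2\le r_{i+1}.
\]
So $S_{\kappa w}\cap T\subset A(r_{i+1})\subset T\setminus G_\eta$, which has mass less than $\delta$. Now \eqref{eq:udc} gives
\begin{equation}\label{eq:grow}
\mu(A(r_{i+1}))\ge q\,\mu(A(r_i)).
\end{equation}

\emph{Step 2: the bound on the average loss improves.} Put $A_i=A(r_i)$ for $i<p$ and $A_p=A(\eta)$. These sets increase, and $\mu(A_i)\le\mu(A_{i+1})/q$ by \eqref{eq:grow}. Define
\[
a_0=\psi(-\xi),\qquad a_{i+1}=\frac{a_i+\sigma\psi(r_i)}{q}.
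\]
Then $a_p=\Psi(\xi)$, and $a_i\ge\psi(r_i)$ because $\psi$ decreases.

Write $\Lambda(A)=\sum_{s\in A}\mu(s)\psi(\delta X(s))$. We claim that $\Lambda(A_i)\le a_i\mu(A_i)$ for $0\le i\le p$. For $i=0$ this holds because $\delta X\ge-\xi'\ge-\xi$. If it holds for some $i<p$, then, since $\delta X>r_i$ on $A_{i+1}\setminus A_i$,
\[
\Lambda(A_{i+1})\le\psi(r_i)\,\mu(A_{i+1})+\big(a_i-\psi(r_i)\big)\mu(A_i)\le a_{i+1}\,\mu(A_{i+1}).
\]
This proves the claim. In particular $\Lambda(A(\eta))\le\Psi(\xi_P)\,\mu(A(\eta))$.

\emph{Step 3: add over the cells.} As $P$ varies, the sets $A(\eta)$ partition $T\setminus G_\eta$, whose mass is less than $\delta_0$. Also $\Lambda(G_\eta)\le\psi(\eta)$. By \eqref{eq:basic}, for $t\ge t_0$,
\[
(1-\acc(t))\log2\le\loss(t)\le\loss(t_0)\le\psi(\eta)+\delta_0\max_P\Psi(\xi_P).
\]
This proves (a).

For (b), take $\xi_P=d_P\ell$ if $\xi'\le d_P\ell$. Otherwise let $v$ be the least number of the form $d_P\ell\kappa^j$ with $v\ge\xi'$, and take $\xi_P=\max\{\xi',v/2\}$. In this second case $v<\kappa\xi'$, so
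\[
d_{\min}\ell<\xi'\le\xi_P\le\max\{1,\kappa/2\}\,\xi'.
\]
Thus \eqref{eq:scale} holds and $\xi_P$ lies in the range required by each assertion of (b). Now apply (a) and $\Psi<\Phi$.

For (c), we have $g=|X_1-X_2|$ with $X_1-X_2$ affine on the cell $P$ of $B$. In Step 1 take $S_w=\{x\in P:g(x)\le r_i\}$. This is a truncated slab of width $2r_i/d_P=w$, with enlargement $\{x\in P:g(x)\le r_{i+1}\}$. The rest is unchanged.
\end{proof}

\section{Other activation functions}\label{sec:other}

Let $\lambda$ act coordinatewise by a continuous piecewise linear function with finitely many breakpoints and no zero slope, such as Leaky ReLU. In Definition \ref{def:cells}, prescribe for each pre-activation an open interval of linearity of $\lambda$ instead of a sign.

\begin{thm}
Theorem \ref{thm:main} holds for every such activation function, with the same constants.
\end{thm}

\begin{proof}
In the proof of Lemma \ref{lem:generic}, replace $\lambda$ at each neuron by one of its affine pieces. The coefficient $\pm1$ becomes a nonzero slope of $\lambda$, so the polynomials remain nonzero. The proof of Theorem \ref{thm:main} uses the activation function only through that lemma.
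\end{proof}

In particular, for almost every network one needs neither the separation of the critical values of $\lambda$ nor the halving of $\sigma$ that appear in \cite[Lemma 7.2]{S}.

\end{document}
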